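# For interpolating kernel machines, the right kernel makes stability independent of conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which kernels the leave-one-out error of the minimum norm interpolant is controlled by its norm alone, however ill conditioned the kernel matrix is. For the Laplace kernel we show that the squared leave-one-out residuals sum to at most twice the squared norm, on every data set and in every dimension. For mixtures of Gaussians with a regular tail, we prove that a dimension-free bound of this kind holds exactly when the tail $\bar\nu$ of the mixing measure satisfies $\bar\nu(2t)\gtrsim\bar\nu(t)^2$. This includes all Matérn kernels, and includes $(1+r^2)^{-\beta}$ exactly when $\beta\le1$. For the Gaussian kernel the bound holds on the line and fails in the plane, even in expectation over noiseless i.i.d. data.

## 1 Introduction

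Stability arguments bound the error of a learning algorithm by its sensitivity to the removal of one example. For regularized kernel methods they give bounds that depend on the regularization parameter and not on the arrangement of the data (Bousquet and Elisseeff, 2002; Zhang, 2003). These bounds become vacuous as the regularization vanishes.

Rangamani, Rosasco and Poggio (2020) studied the interpolating case. They bounded the cross-validation leave-one-out ($\mathrm{CV}_{loo}$) stability of the minimum norm interpolant using the condition number of the kernel matrix, and proposed this as a link between statistical and numerical stability. However, a single pair of nearby inputs can make the condition number arbitrarily large. It is natural to ask which kernels need it at all. In other words, when is there a constant $\Lambda$ such that

$$\sum_{i=1}^n\big(y_i-f_{S_i}(x_i)\big)^2\le\Lambda\,\|f_S\|_{\mathcal H}^2\qquad\text{for every data set }S\,?\tag{1}$$

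Here $f_S$ is the minimum norm interpolant and $S_i$ is $S$ without its $i$th example. Inequality (1) is the analogue for interpolation of the Vapnik–Chervonenkis leave-one-out bound for the perceptron.

**Our Contributions:**

- We prove (1) for the Laplace kernel with $\Lambda=2$, for all inputs, labels, bandwidths and dimensions. On noiseless data this gives risk at most $2\|f^*\|^2_{\mathcal H}/n$. No learning rule improves on this by more than a factor $2e$ in the worst case.
- We characterize the radial kernels with a regular tail for which (1) holds uniformly in the dimension. The Cauchy kernel $(1+r^2)^{-1}$ lies on the boundary: it has the property and its square does not.
- We settle the Gaussian kernel in each dimension. On the line, (1) holds with $\Lambda=4$. In every dimension $d\ge2$ it fails, and the worst-case noiseless risk is not $O(1/n)$.

**Organization:** Section 2 fixes notation, and Section 3 relates (1) to the risk. Section 4 states and proves the results. Section 5 compares them with earlier work, and Section 6 concludes. The appendix contains an estimate for an entire function.

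## 2 Kernel Interpolation and Leave-One-Out Residuals

Let $K$ be a strictly positive definite kernel with $K(x,x)=1$ and reproducing kernel Hilbert space (RKHS) $\mathcal H$. Let $S=(x_i,y_i)_{i=1}^n$ have distinct inputs and kernel matrix $\mathbf K$. The minimum norm interpolant is $f_S=\sum_ic_iK(x_i,\cdot)$ with $c=\mathbf K^{-1}y$, and $\|f_S\|_{\mathcal H}^2=c^\top\mathbf Kc$.

For a positive definite matrix $A$, let $D(A)$ be the diagonal matrix with entries

$$D(A)_{ii}=\frac1{(A^{-1})_{ii}}=\min\{u^\top Au:u_i=1\}.\tag{2}$$

The entries of $D(\mathbf K)$ are the leave-one-out posterior variances of the Gaussian process with covariance $K$. The $i$th coefficient of $f_{S_i}$ is zero, which gives the usual formula for the residuals:

$$e_i:=y_i-f_{S_i}(x_i)=D(\mathbf K)_{ii}\,c_i.$$

We write $\preceq$ for the semidefinite order, $\circ$ for the entrywise product, and $\asymp$ for equality up to constant factors. A *correlation matrix* is a positive semidefinite matrix with unit diagonal.

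### 2.1 Radial kernels

Put $G_t(x,x')=e^{-t\|x-x'\|^2}$. By Schoenberg (1938), the continuous radial kernels that have unit diagonal and are positive semidefinite in every dimension are the mixtures

$$K=\int_{[0,\infty)}G_t\,\nu(dt),$$

where $\nu$ is a probability measure. We exclude $\nu=\delta_0$, so that $K$ is strictly positive definite. Multiplying two such kernels convolves their mixing measures. We write $\bar\nu(t)=\nu((t,\infty))$.

We say that $\nu$ has a **regular tail** if, on some half-line $[T,\infty)$, it has a density $p\asymp u$, where $u$ is positive and either log-convex or log-concave. Nothing is assumed about $\nu$ on $[0,T)$.

## 3 Error Bounds via the Stability Constant

The **stability constant** $\Lambda(K)\in[1,\infty]$ is the smallest $\Lambda$ for which (1) holds. For a radial kernel we write $\Lambda_d$ for its value on $\mathbb R^d$, and $\Lambda_\infty=\sup_d\Lambda_d$. These numbers do not depend on the bandwidth.

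Now let $S$ consist of $n$ i.i.d. examples $z_i=(x_i,y_i)$, where equal inputs almost surely have equal labels. Let $V$ be the square loss and $I[f]=\mathbb E_zV(f,z)$ the risk. The expected $\mathrm{CV}_{loo}$ stability is

$$\mathrm{CV}_n=\mathbb E\big[V(f_{S_i},z_i)-V(f_S,z_i)\big].$$

**Lemma 1 (Risk and the stability constant).** *We have $\Lambda(K)\le C$ if and only if every kernel matrix satisfies*

$$D(\mathbf K)^2\preceq C\,\mathbf K.\tag{3}$$

*In that case $\mathbb E\,I[f_{S_i}]=\mathrm{CV}_n\le C\,\mathbb E\|f_S\|_{\mathcal H}^2/n$.*

*Proof.* Inequality (1) reads $c^\top D(\mathbf K)^2c\le\Lambda\,c^\top\mathbf Kc$, and $c$ is arbitrary. This proves the first claim. A repeated example has residual zero and does not affect the other residuals, so (1) also holds for samples with repetitions. Since $V(f_S,z_i)=0$, exchangeability gives $\mathbb E\,I[f_{S_i}]=\mathrm{CV}_n=\frac1n\mathbb E\sum_je_j^2$. ∎

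## 4 $\mathrm{CV}_{loo}$ Stability of Radial Kernel Interpolation

**Theorem 2 (Main Theorem).** *Let $K$ be a radial kernel with mixing measure $\nu$.*

*(a) If $\nu*\nu\le C\nu$, then $\Lambda_\infty\le C$. If $\nu$ has a positive log-convex density on $(0,\infty)$ and no atom at $0$, then $\Lambda_\infty\le4$.*

*(b) If $\Lambda_\infty<\infty$, then $\bar\nu(t)^2\le\Lambda_\infty\,\bar\nu(2t)$ for all $t>0$.*

*(c) If $\nu$ has a regular tail, then*

$$\Lambda_\infty<\infty\quad\Longleftrightarrow\quad\sup_{t>0}\frac{\bar\nu(t)^2}{\bar\nu(2t)}<\infty.\tag{4}$$

The theorem decides the standard families. In the table, $r=\|x-x'\|$.

| Kernel | Mixing measure | $\Lambda_\infty$ |
|---|---|---|
| Laplace, $e^{-r}$ | density $\propto t^{-3/2}e^{-1/(4t)}$ | $\le2$ |
| Matérn, smoothness $\alpha>0$ | density $\propto t^{-1-\alpha}e^{-1/(4t)}$ | finite |
| $e^{-r^\gamma}$, $0<\gamma<2$ | stable law, density $\asymp t^{-1-\gamma/2}$ at infinity | finite |
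| $(1+r^2)^{-\beta}$, $0<\beta\le1$ | density $\propto t^{\beta-1}e^{-t}$ | $\le4$ |
| $(1+r^2)^{-\beta}$, $\beta>1$ | density $\propto t^{\beta-1}e^{-t}$ | infinite |
| Gaussian, $e^{-r^2}$ | $\delta_1$ | infinite |

For the first row, $e^{-br}$ has mixing density $p_b(t)=\frac b{2\sqrt\pi}t^{-3/2}e^{-b^2/(4t)}$, so $p_1*p_1=p_2\le2p_1$. For the fifth row, the ratio in (4) grows like $t^{\beta-1}$.

Part (b) uses data of growing dimension. For the Gaussian kernel we can identify the dimension in which stability is lost.

**Theorem 3 (The Gaussian kernel).**

*(a) On the real line, $\Lambda_1\le4$.*

*(b) Let $d\ge2$. Take the supremum of $\mathrm{CV}_n$ over all finitely supported input distributions on $\mathbb R^d$ and all noiseless labels $y=f^*(x)$ with $\|f^*\|_{\mathcal H}\le1$. Then $n\sup\mathrm{CV}_n\to\infty$ as $n\to\infty$. In particular, $\Lambda_d=\infty$.*

Combining Theorem 2 with Lemma 1 gives the following.

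**Corollary 4.** *For the Laplace kernel, in any dimension and with any bandwidth,*

$$\mathbb E\,I[f_{S_i}]\le\frac{2\,\mathbb E\|f_S\|_{\mathcal H}^2}n.$$

*If $y=f^*(x)$ with $f^*\in\mathcal H$, the right side is at most $2\|f^*\|_{\mathcal H}^2/n$. If $y\in\{-1,1\}$, it also bounds the probability of misclassification. For Matérn kernels the same holds with a constant that depends only on the smoothness.*

**Remark 5 (Optimality).** Take two inputs with $K(x_0,x_1)=\rho$, and give $x_1$ probability $1/n$. The unit norm targets

$$\pm\frac{K(x_1,\cdot)-\rho K(x_0,\cdot)}{\sqrt{1-\rho^2}}$$

vanish at $x_0$ and equal $\pm\sqrt{1-\rho^2}$ at $x_1$. A sample of size $n-1$ misses $x_1$ with probability at least $1/e$. Every rule therefore has risk at least $(1-\rho^2)/(en)$ on one of the two targets. Letting $\rho\to0$ shows that Laplace interpolation is minimax optimal within a factor $2e$.

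### 4.1 Key lemmas

We repeatedly use the Schur product theorem: entrywise multiplication by a positive semidefinite matrix preserves $\preceq$.

**Lemma 6.** *Let $A$ be positive definite and $R$ a correlation matrix.*

*(i) If $A\succeq\Delta$ with $\Delta$ diagonal, then $A\circ R\succeq\Delta$.*

*(ii) $D(A\circ R)\succeq D(A)$.*

*(iii) $A^{-1}\circ R\succeq(A\circ R)^{-1}$.*

*Proof.* Part (i) follows from $\Delta\circ R=\Delta$. By (2), $A$ dominates the matrix whose only nonzero entry is $D(A)_{ii}$ in position $(i,i)$. Applying (i) and then (2) gives (ii). For (iii), take the Schur complement in

$$\begin{pmatrix}A&I\\I&A^{-1}\end{pmatrix}\circ\begin{pmatrix}R&R\\R&R\end{pmatrix}\succeq0.\qquad∎$$

Put $h(b)=b/(1+b)$. On matrices, $h$ acts through the spectrum.

**Lemma 7.** *All positive definite matrices $A,B$ satisfy*

$$A\circ B\succeq D(A)D(B).\tag{5}$$

*If $D(A)=D(B)=I$, then also $4\,A\circ h(B)^2\succeq I$.*

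*Proof.* Let $a,b>0$. The four numbers $4ah(b)^2$, $1/a$, $1/(2h(b))$, $1/(2h(b))$ have product one, so their sum is at least four. Since $1/h(b)=1+1/b$ and $4h(b)^2\le b$, we get

$$ab\ge4ah(b)^2\ge3-\frac1a-\frac1b.$$

Apply this to the commuting matrices $A\otimes I$ and $I\otimes B$, and restrict to the coordinates $(i,i)$. The result is

$$A\circ B\succeq4A\circ h(B)^2\succeq3I-D(A)^{-1}-D(B)^{-1}.$$

This proves both claims when $D(A)=D(B)=I$. For general $A$ and $B$, apply it to $D(A)^{-1/2}AD(A)^{-1/2}$ and $D(B)^{-1/2}BD(B)^{-1/2}$ to obtain (5). ∎

Inequality (5) will give stability when $K^2$ is dominated by a multiple of $K$. The Cauchy kernel is not of this type and needs the next lemma.

**Lemma 8.** *Let $K=(1-\theta)/(1-F)$, where $F$ is a positive semidefinite kernel with $F(x,x)=\theta\in(0,1)$ for all $x$. Then $\Lambda(K)\le4$.*

*Proof.* Fix the inputs, and let $\mathbf F=\theta R$ be the matrix of $F$, so that $R$ is a correlation matrix. With $J$ the all-ones matrix,

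$$\mathbf K\circ(J-\theta R)=(1-\theta)J.\tag{6}$$

Put $D=D(\mathbf K)$ and $B=D^{-1/2}\mathbf KD^{-1/2}$. Then $D(B)=I$, and (6) gives $B\circ R\preceq B/\theta$. Since $h(B)=I-(I+B)^{-1}$, Lemma 6(iii) yields

$$h(B)\circ R\preceq I-(I+B\circ R)^{-1}\preceq h(B/\theta).$$

For $b>0$ we have

$$h(b)-\theta h(b/\theta)=\frac{(1-\theta)b^2}{(1+b)(\theta+b)}\ge(1-\theta)h(b)^2.$$

Hence $h(B)\circ(J-\theta R)\succeq(1-\theta)h(B)^2$. Multiply this entrywise by $\mathbf K/(1-\theta)$, and use (6) and Lemma 7:

$$B\succeq h(B)\succeq\mathbf K\circ h(B)^2=D^{1/2}\big(B\circ h(B)^2\big)D^{1/2}\succeq D/4.$$

Conjugating by $D^{1/2}$ gives $\mathbf K\succeq D^2/4$. ∎

The last lemma will let us ignore any bounded part of the mixing measure.

**Lemma 9.** *Let $K,K_0$ be kernels as in Section 2. Suppose there are positive semidefinite kernels $R,R'$ with unit diagonal such that $C_1K_0-KR$ and $C_2K-K_0R'$ are positive semidefinite. Then $\Lambda(K)\le C_1^2C_2\,\Lambda(K_0)$.*

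*Proof.* Lemma 6(ii) and (2) give

$$D(\mathbf K)\preceq D(\mathbf K\circ\mathbf R)\preceq C_1D(\mathbf K_0).$$

Lemma 6(i), applied to (3) for $K_0$, gives

$$D(\mathbf K_0)^2\preceq\Lambda(K_0)\,\mathbf K_0\circ\mathbf R'\preceq C_2\Lambda(K_0)\,\mathbf K.$$

The first inequality is between diagonal matrices, so we may square it and combine the two. ∎

### 4.2 Proof of Theorem 2

**Part (a).** If $\nu*\nu\le C\nu$, then (5) gives $C\mathbf K\succeq\mathbf K\circ\mathbf K\succeq D(\mathbf K)^2$.

Next let $\nu$ have a positive log-convex density $w$. Being integrable, $w$ is nonincreasing. We use the theorem of Kaluza (1928): if $(a_k)_{k\ge0}$ is a positive log-convex sequence with $a_0=1$, then

$$\sum_{k\ge0}a_kz^k=\Big(1-\sum_{k\ge1}b_kz^k\Big)^{-1}\quad\text{with }0\le b_k\le a_k.$$

Take $a_k=w((k+1)\varepsilon)/w(\varepsilon)$, which is summable. Then $\theta=\sum_kb_k=1-1/\sum_ka_k$ lies in $(0,1)$, and

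$$K_\varepsilon:=\frac{\sum_ka_kG_{k\varepsilon}}{\sum_ka_k}=\frac{1-\theta}{1-\sum_kb_kG_{k\varepsilon}}.$$

By Lemma 8, $K_\varepsilon$ satisfies (3) with $C=4$. As $\varepsilon\to0$, dominated convergence gives $K_\varepsilon\to K$ pointwise. On each fixed set of inputs, (3) passes to the limit.

**Part (b).** Fix $t>0$, and take the inputs $\{0,\eta\}^d$ with $\eta^2=(\log d)/(2t)$. The matrix of $G_s$ is the $d$th tensor power of

$$\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\qquad\rho=d^{-s/(2t)}.$$

For this matrix the minimum in (2) is $(1-\rho^2)^d$, and the parity vector is an eigenvector with eigenvalue $(1-\rho)^d$. The minimum of an integral is at least the integral of the minima. Testing (3) on the parity vector therefore gives

$$\Big(\int(1-d^{-s/t})^d\,\nu(ds)\Big)^2\le\Lambda_\infty\int(1-d^{-s/(2t)})^d\,\nu(ds).$$

As $d\to\infty$, the quantity $(1-d^{-\tau})^d$ tends to one for $\tau>1$ and to zero for $\tau<1$. Hence $\bar\nu(t)^2\le\Lambda_\infty\,\nu([2t,\infty))$. Apply this at $t'>t$ and let $t'\downarrow t$.

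**Part (c).** Necessity is part (b). For sufficiency, let $p\asymp u$ on $[T,\infty)$.

*Log-convex case.* After increasing $T$, the number $a=-(\log u)'(T+)$ is finite. The function $u$ is nonincreasing, and $u(t+s)\ge e^{-as}u(t)$ for $t\ge T$ and $s\ge0$. Let $K_0$ have mixing density $w(t)\propto u(T+t)$. By part (a), $\Lambda(K_0)\le4$ in every dimension. We check the two hypotheses of Lemma 9.

Take $R'=G_T$. The mixing measure of $K_0R'$ has density proportional to $u$ on $[T,\infty)$ and vanishes elsewhere. It is therefore at most $C_2\nu$.

Take $R=\int_0^1G_s\,ds$. The mixing density of $KR$ is $t\mapsto\nu([t-1,t])$. For $t\le T+1$ this is at most $1\le w(t)/w(T+1)$. For $t>T+1$ it is at most a constant times

$$u(t-1)\le e^{a(T+1)}u(T+t).$$

It is therefore at most $C_1w$. The constants $C_1,C_2$ depend only on $\nu$, so Lemma 9 gives $\Lambda_\infty\le4C_1^2C_2$.

*Log-concave case.* The tail integral $U(t)=\int_t^\infty u$ is log-concave, and $U\asymp\bar\nu$. Thus $\Phi=-\log U$ is convex, and $\Phi'=u/U$ increases to a limit $a\in(0,\infty]$.

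The condition in (4) gives a constant $C$ with $\Phi(2t)+C\le2(\Phi(t)+C)$ for $t>T$. Iterating,

$$2^{-k}\big(\Phi(2^kt)+C\big)\le\Phi(t)+C.$$

Letting $k\to\infty$ gives $at\le\Phi(t)+C$, so $a$ is finite. Since $\Phi'\le a$, we also have $\Phi(t)\le at+C'$. Hence $u=\Phi'U\asymp e^{-at}$ for large $t$. The function $e^{-at}$ is log-convex, so the previous case applies. ∎

### 4.3 Proof of Theorem 3(a)

Order the inputs as $x_1<\dots<x_n$. The Gaussian kernel is totally positive, meaning that all minors of $\mathbf K$ are nonnegative (Karlin, 1968). Put $A=\mathbf K^{-1}$. By Jacobi's formula for the minors of an inverse, the matrix with entries $(-1)^{i+j}A_{ij}=|A_{ij}|$ is also totally positive. Write

$$\sigma_i^2=1/A_{ii},\qquad s_i=\sqrt{1-\sigma_i^2},\qquad\gamma_{ij}=\sigma_i\sigma_j|A_{ij}|.$$

For $i<j<k$, the minor with rows $i,j$ and columns $j,k$ gives

$$\gamma_{ik}\le\gamma_{ij}\gamma_{jk}.\tag{7}$$

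The inverse of the principal submatrix of $A$ on $\{i,j\}$ is a Schur complement of $\mathbf K$, so its diagonal entries are at most one. These entries are $\sigma_i^2/(1-\gamma_{ij}^2)$ and $\sigma_j^2/(1-\gamma_{ij}^2)$. Therefore

$$\gamma_{ij}\le\min(s_i,s_j)\qquad(i\ne j).\tag{8}$$

Let $T_i=\sum_{k>i}\gamma_{ik}\sigma_k^2$. We claim that $T_i\le2s_i$. This is clear for $i=n$. If it holds for $i+1$, then (7) and (8) give

$$T_i\le\gamma_{i,i+1}\big(\sigma_{i+1}^2+T_{i+1}\big)\le s_i\big(1-s_{i+1}^2+2s_{i+1}\big)\le2s_i.$$

The same bound holds for the sum over $k<i$. Hence

$$\sum_k\gamma_{ik}\sigma_k^2\le1-s_i^2+4s_i\le4.$$

With $D=D(\mathbf K)$, the left side is the $i$th absolute row sum of $D^{-1/2}(DAD)D^{1/2}$. All eigenvalues of $DAD$ are thus at most four, which is equivalent to $D^2\preceq4\mathbf K$. ∎

The proof used only total positivity and the unit diagonal, so it applies to every kernel on the line with these two properties.

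### 4.4 Proof of Theorem 3(b)

It suffices to treat $d=2$ and $K(x,x')=e^{-\pi\|x-x'\|^2/2}$. The idea is that real inputs on a curve in the plane can force the interpolant to vanish at prescribed *complex* points of the horizontal axis. We first construct an unstable configuration with complex points in one variable.

Let $\mathcal H_1$ be the space of entire functions with

$$\|f\|^2=\int_{\mathbb C}|f(z)|^2e^{-2\pi(\operatorname{Im}z)^2}\,dA(z)<\infty.$$

This is the Fock space multiplied by $e^{-\pi z^2/2}$ (see Zhu, 2012). Its reproducing kernel is $e^{-\pi(z-\bar w)^2/2}$, so

$$|f(z)|\le\|f\|\,e^{\pi(\operatorname{Im}z)^2}.$$

The functions $g_0(z)=e^{-\pi z^2/2}$ and $g_1(z)=zg_0(z)$ are orthogonal, with squared norms $1$ and $1/\pi$. The RKHS $\mathcal H$ consists of the elements of $\mathcal H_1\otimes\mathcal H_1$ that are real on $\mathbb R^2$. In particular they are entire on $\mathbb C^2$, and $\|F(\cdot,0)\|\le\|F\|_{\mathcal H}$.

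We use the following consequence of weak compactness twice.

> $(*)$ Suppose that countably many constraints on point values force $\|f\|^2\ge\tau>0$. Then finitely many of them force $\|f\|^2\ge\tau/2$.

Otherwise, a weak limit of solutions of the finite subsystems would satisfy all the constraints and have squared norm at most $\tau/2$.

**Step 1: complex points.** The appendix constructs an entire function $\Theta$ that is real on $\mathbb R$ and satisfies $\Theta(z+1)=-\Theta(z)$. Its zeros are simple, and they form the set

$$Z=\mathbb Z\cup\{j\pm ib_k:j\in\mathbb Z,\ k\ge1\},\qquad k<b_k<k+0.03.$$

With $W(z)=e^{\pi(\operatorname{Im}z)^2}(1+|\operatorname{Im}z|)^{-1/4}$, it satisfies

$$|\Theta|\le CW\ \text{ on }\mathbb C,\qquad|\Theta(z)|\ge cW(z)\ \text{ if }\operatorname{dist}(z,Z)\ge1/4.\tag{9}$$

No nonzero $f\in\mathcal H_1$ vanishes on $Z$. Indeed, for such an $f$ the quotient $f/\Theta$ is entire. By (9) and the maximum principle it is $O((1+|z|)^{1/4})$, so it is constant. The constant is zero, because $|\Theta|$ is periodic and hence $\Theta\notin\mathcal H_1$.

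For $j\in\mathbb Z$, put

$$\ell_j(z)=\frac{\Theta(z)}{\Theta'(0)(z-j)}.$$

Then $\ell_j(j)=(-1)^j$, and $\ell_j$ vanishes on the rest of $Z$. These functions are real translates of one another up to sign. By (9), their common squared norm $M_0$ is finite, since

$$\int_{\mathbb C}(1+|\operatorname{Im}z|)^{-1/2}(1+|z|)^{-2}\,dA<\infty.$$

Fix $m\ge1$ and let $g=\ell_1+\dots+\ell_m$. On the square $2m\le\operatorname{Re}z\le3m$, $0\le\operatorname{Im}z\le m$, we have

$$\operatorname{Re}\sum_{j=1}^m\frac1{z-j}\ge\frac1{10}.$$

A fixed fraction of this square is at distance at least $1/4$ from $Z$. Hence (9) gives

$$\|g\|^2\ge c_0m^{3/2}$$

with an absolute constant $c_0>0$.

By the uniqueness just proved, $g$ is the only element of $\mathcal H_1$ that equals $(-1)^j$ at $j=1,\dots,m$ and vanishes on the rest of $Z$. By $(*)$, there is a finite set $Z_0\subset Z\setminus\{1,\dots,m\}$ such that

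$$f(j)=(-1)^j\ \ (1\le j\le m),\quad f|_{Z_0}=0\quad\Longrightarrow\quad\|f\|^2\ge c_0m^{3/2}/2.\tag{10}$$

After enlarging $Z_0$, we may assume that it is closed under conjugation.

**Step 2: real points in the plane.** Let $P(z)=L\prod_{\zeta\in Z_0}(z-\zeta)$ with $L>0$. This is a real polynomial. Put

$$\Gamma=\{(t,P(t)):t\in\mathbb R\},\qquad a_j=(j,0)\quad(1\le j\le m).$$

The points $a_j$ do not lie on $\Gamma$. Each $\ell_j/P$ is entire and belongs to $\mathcal H_1$. Define

$$F_j(z_1,z_2)=\ell_j(z_1)g_0(z_2)-\frac{\ell_j(z_1)}{P(z_1)}\,g_1(z_2).$$

This function lies in $\mathcal H$, vanishes on $\Gamma$, and satisfies $F_j(a_i)=(-1)^j\delta_{ij}$. Its squared norm is $M_0+\|\ell_j/P\|^2/\pi$. Choose $L$ so large that this is at most $M:=M_0+1$ for all $j\le m$. The constant $M$ does not depend on $m$.

Conversely, suppose that $F\in\mathcal H$ vanishes at $(t,P(t))$ for all rational $t$. Then the entire function $F(z,P(z))$ is identically zero, so $F(\zeta,0)=0$ for every $\zeta\in Z_0$. If also $F(a_j)=(-1)^j$ for all $j\le m$, then (10) gives $\|F\|_{\mathcal H}^2\ge c_0m^{3/2}/2$. By $(*)$, vanishing on some finite nonempty set $\Gamma_0\subset\Gamma$ already forces $\|F\|_{\mathcal H}^2\ge c_0m^{3/2}/4$.

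Invert the kernel matrix of $\{a_1,\dots,a_m\}\cup\Gamma_0$, and let $A$ be the $m\times m$ block indexed by the $a_j$. Then $y^\top Ay$ is the least squared norm of a function with values $y$ at the $a_j$ and zero on $\Gamma_0$. We have shown that

$$\max_jA_{jj}\le M,\qquad\mu:=\lambda_{\max}(A)\ge c_0\sqrt m/4.\tag{11}$$

**Step 3: an i.i.d. sample.** Take $m$ so large that $q:=M/\mu<1$. Let $y$ be a top eigenvector of $A$ with $y^\top Ay=1$, and put $v=Ay$. Then $Av=\mu v$ and $\|v\|^2=\mu$.

Let $f^*$ be the minimum norm function with values $y$ at the $a_j$ and zero on $\Gamma_0$. It has norm one. For large $n$, give each $a_j$ probability $\log(1/q)/n$, and spread the remaining probability evenly over $\Gamma_0$.

As $n\to\infty$, a sample of size $n-1$ contains all of $\Gamma_0$ with probability tending to one. The set of indices of the missing points $a_j$ converges in law to a random set $E$ that contains each index independently with probability $q$.

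If the sample contains $\Gamma_0$ and the missing set is $E$, the values of the interpolant on $E$ minimize the quadratic form $A$ given the remaining values. Its error vector on $E$ is therefore $A_{EE}^{-1}v_E$. It follows that

$$\liminf_{n\to\infty}n\,\mathrm{CV}_n\ge\log(1/q)\;\mathbb E\|A_{EE}^{-1}v_E\|^2\ge\log(1/q)\,\frac{(\mathbb E\|v_E\|^2)^2}{\mathbb E\|A_{EE}v_E\|^2}.$$

The second inequality is Cauchy–Schwarz, applied to $\|v_E\|^2=\langle A_{EE}^{-1}v_E,A_{EE}v_E\rangle$.

We have $\mathbb E\|v_E\|^2=q\mu$. Given $i\in E$, the entry $(A_{EE}v_E)_i$ has mean

$$\big((1-q)A_{ii}+q\mu\big)v_i,$$

whose modulus is at most $2M|v_i|$. Its conditional variance is at most $q\sum_jA_{ij}^2v_j^2$. Also $\sum_iA_{ij}^2=(A^2)_{jj}\le\mu M$. Therefore

$$\mathbb E\|A_{EE}v_E\|^2\le q\big(4M^2\mu+q\mu^2M\big)=5qM^2\mu.$$

Since $q\mu=M$, we conclude that

$$\liminf_{n\to\infty}n\sup\mathrm{CV}_n\ge\frac{\log(\mu/M)}{5M}.$$

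By (11), the right side tends to infinity with $m$. Finally, $\|f_S\|_{\mathcal H}\le\|f^*\|_{\mathcal H}=1$, so Lemma 1 gives $\Lambda_2=\infty$. ∎

## 5 Remarks and Related Work

The stability bound of Rangamani et al. (2020) is built from $\|\mathbf K^{1/2}\|_{op}\|\mathbf K^{-1}\|_{op}\operatorname{cond}(\mathbf K)\|y\|$. For kernels with unit diagonal this quantity is at least $\|y\|$, so it does not decay with $n$. Corollary 4 has no spectral quantity of this kind, and it gives the optimal worst-case rate on noiseless data. With noisy labels it remains valid, but $\|f_S\|_{\mathcal H}$ then grows with $n$.

The closest statistical result is due to Liang and Recht (2021). They show that, for every kernel, the squared *sequential* residuals of the minimum norm interpolant sum to at most its squared norm. They deduce a $1/n$ bound for an average of interpolants, for the best sample size up to $n$, or under the assumption that the risk is monotone in $n$. Theorem 2 gives the bound for the interpolant itself, at every sample size, for the kernels it covers. Theorem 3(b) shows that their monotonicity assumption cannot simply be dropped for the Gaussian kernel in the plane.

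General arguments for smooth losses give the noiseless rate $1/n$ up to logarithmic factors (Srebro, Sridharan and Tewari, 2010). Ridge regression attains it without logarithms for every bounded kernel (Mourtada and Rosasco, 2022). The failure in Theorem 3(b) is therefore specific to interpolation. Karvonen and Oates (2026) give other reasons to avoid the Gaussian kernel. Analyticity alone does not explain the failure here, because the Cauchy kernel is analytic and has $\Lambda_\infty\le4$.

The closest analytic result is the theorem of Chalmoukis, Dayan and Hartz (2023) that strongly separated sequences in complete Pick spaces are simply interpolating. In our notation, they obtain a quantitative lower bound on $\lambda_{\min}(\mathbf K)$ from a lower bound on the entries of $D(\mathbf K)$. The kernels of Lemma 8 are complete Pick kernels. That lemma should be regarded as a form of their theorem with a separate weight at each point. The Gaussian kernel, and the Laplace kernel for $d\ge2$, are not complete Pick kernels.

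Inequality (3) is also a converse to the uncertainty relation $\lambda_{\min}(\mathbf K)\le\min_iD(\mathbf K)_{ii}$ of Schaback (1995). For the Laplace kernel, in any dimension, it gives

$$\lambda_{\min}(\mathbf K)\ge\tfrac12\min_iD(\mathbf K)_{ii}^2.$$

Several of our tools are classical. Inequality (5) also follows from the bound $\log(A\circ B)\succeq(\log A+\log B)\circ I$ of Ando (1979), and Lemma 6(iii) is a case of Choi's inequality. Baxter (1992) used total positivity to study inverses of Gaussian kernel matrices on grids. Perturbations of the critical lattice, as in Step 1, are a standard tool in Fock spaces (see Ascensi, Lyubarskii and Seip, 2009).

## 6 Conclusions

Whether the $\mathrm{CV}_{loo}$ stability of interpolation can be bounded without the condition number depends on the kernel. For Laplace, Matérn and Cauchy kernels the norm of the interpolant is enough, uniformly in the data and the dimension. Among radial kernels with a regular tail, condition (4) marks the exact boundary. For the Gaussian kernel the norm is enough only on the line.

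Three points remain open. We do not know what replaces (4) when the tail is irregular. For $(1+r^2)^{-\beta}$ with $\beta>1$, we have disproved only the dimension-free form of (1), and not its versions in fixed dimension or in expectation. Finally, we do not claim that the constants $2$ and $4$ are sharp.

## Appendix A: Construction of $\Theta$

For $k\ge1$, put

$$b_k=k+\frac1{8\pi}\log\Big(1+\frac1k\Big),\qquad q_k=e^{-2\pi b_k}=e^{-2\pi k}\Big(\frac k{k+1}\Big)^{1/4},$$

and define

$$\Theta(z)=\sin(\pi z)\prod_{k\ge1}\big(1-q_ke^{2\pi iz}\big)\big(1-q_ke^{-2\pi iz}\big).$$

The product converges locally uniformly. Hence $\Theta$ is entire and real on $\mathbb R$, satisfies $\Theta(z+1)=-\Theta(z)$, and has simple zeros exactly on $Z$. It remains to prove (9).

By symmetry we may assume $y=\operatorname{Im}z\ge0$. Write $y=N+s$ with $N$ an integer and $0\le s<1$. Extract the factor $\frac i2e^{-i\pi z}$ from the sine. For each $k\le N$, extract $-q_ke^{-2\pi iz}$ from $1-q_ke^{-2\pi iz}$. The product of the extracted factors has modulus

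$$\tfrac12(N+1)^{-1/4}e^{\pi y+2\pi Ny-\pi N(N+1)}=\tfrac12(N+1)^{-1/4}e^{\pi y^2+\pi s(1-s)}\asymp W(z).$$

What remains is a product of factors $1-\xi$, where $\xi$ runs through

$$e^{2\pi iz},\qquad q_ke^{2\pi iz}\ \ (k\ge1),\qquad q_k^{-1}e^{2\pi iz}\ \ (1\le k\le N),\qquad q_ke^{-2\pi iz}\ \ (k>N).$$

Their moduli are at most $1$, $e^{-2\pi k}$, $2e^{-2\pi(N-k)}$ and $e^{-2\pi(k-N-1)}$, respectively. Thus $\sum|\xi|$ is bounded by an absolute constant, which gives the upper bound in (9).

Each $\xi$ has the form $e^{\pm2\pi i(z-\zeta)}$ with $\zeta+\mathbb Z\subset Z$. If $\operatorname{dist}(z,Z)\ge1/4$, every $|1-\xi|$ is therefore at least an absolute positive constant. Only boundedly many $\xi$ have modulus greater than $1/2$, and all the others satisfy $|1-\xi|\ge e^{-2|\xi|}$. The remaining product is thus bounded below, which gives the lower bound in (9). ∎
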